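\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Hidden Concavity and Classical Solutions for Risk-Averse Execution with Power-Law Market Impact, under a Drift or Horizon Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trader maximises the expected utility of selling a Black--Scholes security with drift $-\mu<0$ and volatility $\sigma$. Selling at speed $\zeta$ lowers the log-price permanently at rate $\alpha\zeta^p$, where $p>1$. The problem is not concave in the strategy, and its Hamilton--Jacobi--Bellman equation has four variables with noise in only one. We assume either that $\mu\ge(p-1)\sigma^2/2$, with any horizon and inventory, or that the horizon suffices to sell the inventory at an explicit speed $\nu$. By averaging strategies in volume time, we prove that the value function is concave in cash and price for every concave, strictly increasing utility. If the utility is also $C^2$, with second derivative bounded on closed right half-lines, then the value function is a classical solution. The optimal strategy is then unique and is given by a locally Lipschitz feedback that never falls below $\nu$. For $p=2$ we also solve the risk-neutral problem for all horizons and inventories, and we show that our concavity theorem can fail when neither condition holds.
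\end{abstract}

\section{Introduction}

The theory of optimal execution asks how a large position should be sold when the sales move the price. It goes back to \cite{BL} and \cite{AC}. For a risk-averse trader, the basic questions are whether an optimal strategy exists, whether it is unique, and how it responds to the state of the market.

These questions are best understood for arithmetic prices with linear permanent market impact (MI). The proceeds are then concave in the strategy. Schied and Sch\"oneborn \cite{SS} obtained a smooth value function and an optimal feedback for general utilities on an infinite horizon. On a finite horizon, exponential utility is treated in \cite{SST} and \cite{EN}. Lazgham \cite{L} proved existence, uniqueness and differentiability in the revenue variable for bounded risk aversion. Classical solutions for an expected-cost criterion are constructed in \cite{GHS}, and log-linear MI for a risk-neutral trader is studied in \cite{GZ}.

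Kato \cite{K} derived from discrete-time trading a model with geometric prices and nonlinear permanent MI. He characterised its value function as a viscosity solution of a Hamilton--Jacobi--Bellman equation (HJB). His main example is a Black--Scholes market with log-quadratic MI. He solved it for a risk-neutral trader with a small or a large inventory, and left the intermediate range open. In the sequel \cite{K2}, an optimal feedback for concave utilities is obtained under two hypotheses: that the value function is smooth, and that the feedback equation can be solved. The concluding section of \cite{K2} raises both as open problems.

The obstacle is a lack of concavity. The average of two selling schedules can earn less than the average of their proceeds. In problems without convexity, even a concave utility can have a non-concave value function with kinks (see \cite{NR} for examples). Parabolic regularity theory does not apply either, because the noise acts neither on cash nor on inventory.

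In this paper we solve both problems of \cite{K2} for Black--Scholes prices with drift $-\mu<0$ and MI $\alpha\zeta^p$, in each of the following cases:
\begin{itemize}
\item $\mu\ge(p-1)\sigma^2/2$, with arbitrary horizon and inventory;
\item arbitrary volatility, with a horizon long enough to sell at the speed $\nu$ defined in (\ref{nu}).
\end{itemize}
The utility may be any concave, strictly increasing $C^2$ function whose second derivative is bounded on closed right half-lines. No smallness of the MI or of the risk aversion is needed. With a shifted drift, the results carry over to the mixed-power S-shaped MI of \cite{K2}. To our knowledge, neither classical solvability nor uniqueness of the optimal strategy was previously known for a risk-averse trader in this model.

The key is a concavity that is invisible in calendar time. We index two strategies by the fraction of the inventory sold and drive them by the same Brownian motion in that clock. We then average the $p$-th powers of their prices. The result respects both the inventory constraint and the deadline, but it may carry more price noise than its duration accounts for. A second use of the same averaging shows that such noise is worthless to the trader.

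Inventory already plays the role of time in the parabolic equation of \cite{SS}, and our averaging uses the projection of a stochastic equation familiar from filtering and from \cite{G}. The new point is that, for a suitable power of the price, this projection preserves both pathwise constraints.

Sections 2 and 3 contain the model and the main results. Section 4 treats S-shaped MI, completes the risk-neutral example of \cite{K}, and gives a counterexample for large volatility. Section 5 states what remains open. The averaging method is developed in Section 6, and the main results are proved in Section 7.

\section{The Model}

Let $B$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Fix $\mu,\sigma,\alpha>0$ and $p>1$, and put $g(\zeta)=\alpha\zeta^p$. Our $\mu$ is the parameter $\tilde\mu$ of \cite{K}.

Given a horizon $T>0$ and an inventory $\varphi>0$, a \emph{strategy} is a progressively measurable process $\zeta\ge0$ with $\int_0^T\zeta_tdt\le\varphi$. Cash, inventory and price start from $(w,\varphi,s)$ and follow
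\begin{equation}\label{dyn}
dW_t=\zeta_tS_tdt,\qquad d\varphi_t=-\zeta_tdt,\qquad S_t=sZ_te^{-A_t},
\end{equation}
where
\[
Z_t=e^{\sigma B_t-(\mu+\sigma^2/2)t},\qquad A_t=\int_0^tg(\zeta_r)dr\in[0,\infty].
\]
Throughout, $U$ is a concave, strictly increasing function on an interval $I=(w_*,\infty)$, where $w_*\ge-\infty$. The value function is
\[
V(y)=\sup_\zeta\E[U(W_T)],\qquad y=(T,w,\varphi,s)\in\D=(0,\infty)\times I\times(0,\infty)^2 .
\]
Only bounded strategies are admitted in \cite{K}. This gives the same value: replacing $\zeta$ by $\zeta\wedge n$ does not lower the price, and monotone convergence applies.

The objective need not be concave in $\zeta$, even for linear $U$. Indeed, the expected proceeds of a constant speed are positive and tend to zero as the speed tends to infinity.

Since $\mu>0$, the variable $Z^*=\sup_{t\ge0}Z_t$ is integrable. H\"older's inequality gives
\begin{equation}\label{holder}
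\int_{t_0}^{t_1}\zeta_te^{-(A_t-A_{t_0})}dt\le(p\alpha)^{-1/p}(t_1-t_0)^{1-1/p}
\end{equation}
whenever $A_{t_0}<\infty$. Hence, with $U'$ denoting the right derivative,
\begin{equation}\label{bdry}
0\le V(y)-U(w)\le C\,U'(w)\,s\min\{\varphi,T^{1-1/p}\}.
\end{equation}

The HJB of the problem is
\begin{equation}\label{HJB}
F_T=\sup_{\zeta\ge0}\mathcal L^\zeta F,\qquad
\mathcal L^\zeta F=\tfrac12\sigma^2s^2F_{ss}-(\mu+g(\zeta))sF_s+\zeta(sF_w-F_\varphi).
\end{equation}
We use two results of \cite{K}, numbered as in the journal version.
\begin{itemize}
\item[{[K1]}] $V$ does not depend on the filtered space. By \cite[Theorem A.1]{K}, it is the limit of discrete-time value functions, and these are determined by a Bellman recursion.
\item[{[K2]}] If the lower right derivative of $V$ in $s$ is positive throughout $\D$, then $V$ is a viscosity solution of (\ref{HJB}) in $\D$ \cite[Theorem 3.3]{K}.
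\end{itemize}
They are stated there for $T\le1$ and utilities of polynomial growth on $\mathbb R$. To apply them, rescale time and replace $U$ by a tangent line to the left of any chosen $w_0\in I$. The latter change does not affect $V$ for $w\ge w_0$.

\section{Main Results}

Define
\begin{equation}\label{nu}
\nu=\Big(\frac{\mu}{(p-1)\alpha}\Big)^{1/p}.
\end{equation}
A risk-neutral trader with $\varphi\le\nu T$ sells at the constant speed $\nu$ \cite{K,K2}. Our first result says that no risk-averse trader has any use for more time than this takes.

\begin{thm}\label{T1}
If $T\ge\varphi/\nu$, then $V(T,w,\varphi,s)=V(\varphi/\nu,w,\varphi,s)$.
\end{thm}

For shorter horizons we use the condition
\[
\text{[A]}\qquad \mu\ge\tfrac12(p-1)\sigma^2 ,
\]
which says that $Z^p$ is a supermartingale. For the values $p=2$ and $\mu=0.05$ used in the computations of \cite{K}, it allows volatilities up to $31\%$. Put
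\[
\OO=\D\ \text{ if [A] holds},\qquad \OO=\{y\in\D\,;\,\varphi\le\nu T\}\ \text{ otherwise}.
\]

\begin{thm}\label{T2}
There is a constant $c=c(p,\mu,\sigma)$ with the following property. Let $y_i=(T_i,w_i,\varphi_i,s_i)\in\OO$ and $\rho_i>0$ for $i=0,1$, with $\rho_0+\rho_1=1$. Put
\[
w=\sum_i\rho_iw_i,\quad s=\sum_i\rho_is_i,\quad \omega_i=\frac{\rho_is_i}{s},\quad
T=\sum_i\omega_iT_i,\quad \varphi=\varphi_0^{\omega_0}\varphi_1^{\omega_1},
\]
and $\delta=|\log(\varphi_1/\varphi_0)|$. Then
\begin{equation}\label{conc}
V(T,w,\varphi,se^{c\delta^2})\ge\rho_0V(y_0)+\rho_1V(y_1).
\end{equation}
In particular, on $\OO$ and for fixed $\varphi$, the value is a concave function of $(w,s,sT)$.
\end{thm}

For the remaining results we also assume
\[
\text{[B]}\qquad U\in C^2(I),\ \text{ and $U''$ is bounded on $[w,\infty)$ for each $w\in I$}.
\]
Linear, exponential, power and logarithmic utilities satisfy [B]. Define a function $F$ on $\D$ by
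\[
F=V\ \text{ if [A] holds},\qquad F(T,w,\varphi,s)=V(\varphi/\nu,w,\varphi,s)\ \text{ otherwise}.
\]
In both cases $F=V$ on $\OO$, by Theorem \ref{T1}.

\begin{thm}\label{T3}
Assume \textup{[B]}. The derivatives $F_T,F_w,F_\varphi,F_s$ and $F_{ss}$ exist and are locally Lipschitz on $\D$. Moreover $F_s>0$, and $F$ satisfies \textup{(\ref{HJB})} at every point. Thus $V$ is a classical solution in the interior of $\OO$. The supremum in \textup{(\ref{HJB})} is attained only at
\begin{equation}\label{fb}
\hat\zeta=\Big(\frac{sF_w-F_\varphi}{p\alpha sF_s}\Big)^{1/(p-1)} .
\end{equation}
This function is locally Lipschitz and satisfies
\begin{equation}\label{speed}
(p-1)\alpha\hat\zeta^p=\mu+\frac{F_T}{sF_s}+\frac{\sigma^2}{2}\Big(-\frac{sF_{ss}}{F_s}\Big).
\end{equation}
The last two terms are nonnegative, so $\hat\zeta\ge\nu$.
\end{thm}

The three terms in (\ref{speed}) are the three reasons to hurry: the falling price, the deadline and the aversion to price risk.

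\begin{thm}\label{T4}
Assume \textup{[B]} and let $y\in\OO$. The system \textup{(\ref{dyn})} with
\[
\zeta_t=\hat\zeta(T-t,W_t,\varphi_t,S_t)
\]
has a unique strong solution up to the time $\hat\tau$ at which $(T-t)\varphi_tS_t$ reaches zero, and $\hat\tau\le\min\{T,\varphi/\nu\}$. Extended by zero, this strategy is optimal. Every optimal strategy agrees with it almost everywhere on $[0,\hat\tau)$, almost surely.
\end{thm}

After $\hat\tau$ nothing can be earned, so uniqueness cannot be asked for beyond that time. The speed may be unbounded near $\hat\tau$, as it already is in the large-inventory example of \cite{K}.

\section{Examples}

\subsection{S-Shaped Impact}

\begin{cor}
Let $\gamma\ge0$, and define $\nu$, $\OO$, $F$ and $\hat\zeta$ with $\mu+\gamma$ in place of $\mu$. Let $0<\zeta_0<\nu$. Suppose that $\tilde g$ is continuous, that $\tilde g(0)=0$, that $\tilde g$ is concave on $[0,\zeta_0]$, and that $\tilde g(\zeta)=\gamma+\alpha\zeta^p$ for $\zeta\ge\zeta_0$. Under \textup{[B]}, the problem with drift $-\mu$ and MI function $\tilde g$ has value $F$ on $\OO$. Its HJB is solved classically by $F$, and Theorem \ref{T4} holds for it.
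\end{cor}

The proof is in Section 7.4. The mixed-power functions of \cite[Section 5.1]{K2} are of this form.

\subsection{Log-Quadratic Impact with a Risk-Neutral Trader}

Let $p=2$ and $U(w)=w$, with $\sigma$ arbitrary. Put $z_t=e^{-\mu t-A_t}$, and let $\E^*$ denote expectation under the measure with density process $e^{\mu t}Z_t$. Then
\begin{equation}\label{share}
\E[W_t]=w+s\,\E^*\Big[\int_0^tz_r\zeta_rdr\Big].
\end{equation}
As in \cite{K}, it follows that $V=w+sf(T,\varphi)$, where $f$ is the supremum of $\int_0^Tz_t\zeta_tdt$ over deterministic strategies. By \cite[Theorem 5.4]{K},
\begin{equation}\label{known}
2\sqrt{\alpha\mu}\,f(T,\varphi)=
\begin{cases}1-e^{-2\mu\varphi/\nu}&\text{if }\varphi\le\nu T,\\ \sqrt{1-e^{-2\mu T}}&\text{if $\varphi$ is large enough.}\end{cases}
\end{equation}
An elementary duality argument gives a formula for all $(T,\varphi)$. For $\lambda,\eta\ge0$ define
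\[
\pi(z)=\frac{\sqrt{\eta^2+\nu^2((z-\lambda)^+)^2}-\eta}{2\mu},\qquad
\zeta^*(z)=\frac{z-\lambda}{2\alpha\pi(z)}\quad(z>\lambda).
\]

\begin{thm}\label{T5}
For $p=2$ and all $T,\varphi>0$,
\begin{equation}\label{dual}
f(T,\varphi)=\min_{\lambda,\eta\ge0}\Big\{\lambda\varphi+\eta T+\int_0^1\pi(z)\frac{dz}{z}\Big\}.
\end{equation}
For a minimising pair, it is optimal to sell at speed $\zeta^*(z_t)$ until $z_t$ reaches $\lambda$.
\end{thm}

\begin{proof}
For $z>\lambda$ we have $\eta+\mu\pi=(z-\lambda)^2/(4\alpha\pi)$. Hence
\[
z\zeta\le\lambda\zeta+\eta+(\mu+\alpha\zeta^2)\pi(z)\qquad(z,\zeta\ge0),
\]
with equality if $z>\lambda$ and $\zeta=\zeta^*(z)$. Since $\dot z=-(\mu+\alpha\zeta^2)z$ while $z>0$, every deterministic strategy satisfies
\begin{equation}\label{weak}
\int_0^Tz_t\zeta_tdt\le\lambda\int_0^T\zeta_tdt+\eta T+\int_{z_T}^1\pi(z)\frac{dz}z .
\end{equation}
This proves the inequality $\le$ in (\ref{dual}).

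The expression in braces is continuous and coercive, so it has a minimiser. The function $\pi$ is convex in $(\lambda,\eta)$, so one-sided derivatives may be taken under the integral. For $z>\lambda$, implicit differentiation gives $-\partial_\lambda\pi=\zeta^*/(\mu+\alpha\zeta^{*2})$ and $-\partial_\eta\pi=1/(\mu+\alpha\zeta^{*2})$. At a minimiser, therefore, $\lambda<1$ and
\[
\int_\lambda^1\frac{\zeta^*}{\mu+\alpha\zeta^{*2}}\frac{dz}z\le\varphi,\qquad
\int_\lambda^1\frac{1}{\mu+\alpha\zeta^{*2}}\frac{dz}z\le T .
\]
The first is an equality if $\lambda>0$, and the second if $\eta>0$. These integrals are the volume sold and the time used by the stated strategy. It is thus admissible and attains the right side of (\ref{dual}).
\end{proof}

\subsection{Large Volatility}

The set $\OO$ in Theorem \ref{T2} cannot be replaced by $\D$ for all parameters.

\begin{thm}\label{T6}
Let $p=2$ and fix $\alpha,\mu>0$. There is a $\varphi>0$ such that, for every sufficiently large $\sigma$, the function $T\mapsto V(T,0,\varphi,1)$ is not concave for some concave, strictly increasing $U$ on $\mathbb R$.
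\end{thm}

\begin{proof}
\emph{Step 1.} Choose $\varphi>\nu$ with $1-e^{-2\mu\varphi/\nu}<\sqrt{1-e^{-2\mu}}$, and let $(\lambda,\eta)$ minimise (\ref{dual}) for $T=1$. If $\lambda=0$, then $f(1,\varphi)\ge f(1,\varphi')$ for all $\varphi'$. Since $f(1,\varphi)\le f(\varphi/\nu,\varphi)$, this contradicts (\ref{known}). So $\lambda>0$.

For the horizon $\varphi/\nu>1$, the constant speed $\nu$ is the only optimal strategy, by Theorem \ref{T4}. As $f(1,\varphi)$ is attained, $f(1,\varphi)<f(\varphi/\nu,\varphi)$. Fix $b\in(0,1)$ with $f(1,\varphi)<(1-b)f(\varphi/\nu,\varphi)$. For $T\ge1$ put
\[
\Phi(T)=\sup\int_0^T(1-b1_{\{t>1\}})z_t\zeta_tdt,
\]
the supremum being over deterministic strategies. Then $\Phi(\varphi/\nu)>\Phi(1)=f(1,\varphi)$.

\emph{Step 2.} We show that $\Phi(1+h)=\Phi(1)$ for small $h>0$. For any strategy, (\ref{holder}) gives $\int_1^{1+h}z\zeta\,dt=z_1m$ with
\[
0\le m\le\min\Big\{\varphi-\int_0^1\zeta\,dt,\ \sqrt{h/(2\alpha)}\Big\}.
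\]
By (\ref{weak}) on $[0,1]$, its payoff is at most
\[
\Phi(1)+((1-b)z_1-\lambda)m-\int_0^{z_1}\pi(z)\frac{dz}z .
\]
If $(1-b)z_1\le\lambda$, this is at most $\Phi(1)$. Otherwise the integral is at least $\int_\lambda^{\lambda/(1-b)}\pi\,dz/z>0$, which exceeds $m$ for small $h$. Hence $\Phi$ is not concave.

\emph{Step 3.} Let $K=e^{\sigma^2/2}$ and $U(w)=(1-b)w+b(w\wedge K)$. It suffices to show that $V(T,0,\varphi,1)\to\Phi(T)$ as $\sigma\to\infty$ for each $T\ge1$. By (\ref{share}), this follows if $\E[W_T\wedge K]-\E[W_1]\to0$ uniformly over strategies.

Extend strategies by zero after $T$. Fix $\eps\in(0,1)$, and put $X_-=\varphi\sup_{t\le1-\eps}Z_t$ and $X_+=\varphi\sup_{t\ge1+\eps}Z_t$. Then
\[
W_{1-\eps}-(X_--K)^+\le W_T\wedge K\le W_{1+\eps}+X_+\wedge K .
\]
With $q=\eps/2$, the maximal inequalities for the martingale $e^{\mu t}Z_t$ give
\begin{align*}
\E[(X_--K)^+]&\le K^{-q}\E[X_-^{1+q}]\le C_\eps K^{q((1+q)(1-\eps)-1)},\\
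\E[X_+\wedge K]&\le K^{q}\E[X_+^{1-q}]\le C_\eps K^{q(1-(1-q)(1+\eps))},
\end{align*}
where $C_\eps$ does not depend on $\sigma$. Both final exponents are negative. Also $\E[W_{1+\eps}-W_{1-\eps}]\le\sqrt{\eps/\alpha}$ by (\ref{holder}) and (\ref{share}). Let $\sigma\to\infty$ and then $\eps\to0$.
\end{proof}

\section{Concluding Remarks}

For power-law MI, a falling Black--Scholes price and a utility satisfying [B], the execution problem has a classical solution and a unique optimal strategy on $\OO$. Under [A] this covers every horizon and inventory.

One range of parameters is not settled, namely $\mu<(p-1)\sigma^2/2$ together with $\varphi>\nu T$. Theorem \ref{T6} shows that the concavity behind our proof can fail there. It does not show that smoothness or uniqueness fails, nor that the constant in [A] is optimal. We also do not treat temporary MI, nonnegative price drift, or the state-dependent coefficients allowed in \cite{K}.

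\section{Appendix A: The Problem in Volume Time}

\subsection{Plans}

Fix $\varphi>0$ and put $\beta=\alpha\varphi^p$. A \emph{plan} with horizon $T\in(0,\infty]$ consists of a filtered space indexed by $x\in[0,1]$, a Brownian motion $B$ on it, and progressively measurable processes $a\ge0$, $\theta>0$ and $v>0$. We require that $a$, $v$ and $a^p\theta^{1-p}$ are bounded, and that
\[
\theta\le v^2,\qquad\int_0^1a\,dx\le1,\qquad\int_0^1\theta\,dx\le T .
\]
The price $P$ and the proceeds $R$ of a plan are defined by $P_0=1$ and
\begin{equation}\label{plan}
dP=P\big\{\sigma v\,dB-(\mu v^2+\beta a^p\theta^{1-p})dx\big\},\qquad R=\varphi\int_0^1aP\,dx .
\end{equation}
During $dx$ the trader sells $\varphi a\,dx$ shares and is charged $\theta\,dx$ units of time. The market meanwhile runs for $v^2dx$ units of time, which may be more.

A plan is \emph{exact} if $\theta=v^2$. It is \emph{standard} if $a\equiv1$ and $\theta$ is bounded away from zero. Let $\overline V(T,w,\varphi,s)$ be the supremum of $\E[U(w+sR)]$ over all plans with horizon $T$. When $(w,\varphi,s)$ is fixed we write $\overline V(T)$ and $V(T)$.

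\begin{lem}\label{L1}
The supremum defining $\overline V(T)$ may be restricted to standard plans. For $T<\infty$, the supremum over exact plans and the supremum over exact standard plans both equal $V(T)$.
\end{lem}

\begin{proof}
We use three operations, each of which preserves exactness.

(i) Replace $(a,\theta,v^2)$ by $(1-\eps)(a,\theta,v^2)+\eps(1,T\wedge1,T\wedge1)$. All three processes become bounded away from zero. As $\eps\to0$, the coefficients in (\ref{plan}) converge pointwise. They stay bounded, because $a^p\theta^{1-p}$ is convex in $(a,\theta)$. So the proceeds converge in probability, and by Fatou's lemma no utility is lost in the limit.

(ii) Given such a plan, replace $a$ on $(1-\eps,1]$ by $\eps^{-1}(1-\int_0^{1-\eps}a\,dx)$. This achieves $\int_0^1a\,dx=1$ and keeps $a$ bounded above and away from zero. The new proceeds are at least $\varphi\int_0^{1-\eps}aP\,dx$, which increases to $R$. For an exact plan with $T<\infty$, we may instead modify $\theta=v^2$ in the same way to achieve $\int_0^1\theta\,dx=T$.

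(iii) Let $\chi$ be progressively measurable, bounded above and away from zero, with $\int_0^1\chi\,dx=1$. Take $\int_0^x\chi$ as a new clock. By L\'evy's theorem, $\int\sqrt\chi\,dB$ becomes a Brownian motion. The time-changed triple $(a/\chi,\theta/\chi,v/\sqrt\chi)$ is a plan with the same proceeds.

Taking $\chi=a$ gives a standard plan. For an exact plan, taking $\chi=\theta/T$ gives one with $\theta=v^2\equiv T$. Plans of the last kind are precisely the bounded strategies, through $t=Tx$ and $\zeta_t=\varphi a_x/T$. We conclude by [K1].
\end{proof}

The price of a plan is a supermartingale, so Lemma \ref{L1} gives $\overline V\le U(w+s\varphi)<\infty$.

\subsection{Averaging}

Let $k\in[1,p]$ satisfy
\[
\kappa:=\mu-\tfrac12(k-1)\sigma^2\ge0 .
\]
By It\^o's formula, the price of a plan obeys
\begin{equation}\label{power}
d(P^k)=kP^k\big\{\sigma v\,dB-(\kappa v^2+\beta a^p\theta^{1-p})dx\big\}.
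\end{equation}
For $k>1$ put $k'=k/(k-1)$ and $c_k=\max\{k,k'\}/8$. Put $c_1=0$.

\begin{lem}\label{L2}
Let $(B^1,B^2)$ be a two-dimensional Brownian motion for a filtration $(\mathcal F_x)$. Let $u$ and $\tilde u$ be bounded and progressively measurable, with $u$ positive and bounded away from zero. Let $\xi$ be $\mathcal F_0$-measurable, with mean zero and with values in an interval of length $\delta$. If $k=1$, assume $\delta=0$. Define $Y$ by $Y_0=1$ and
\[
dY=kY\big\{\sigma u\,dB^1+\sigma\tilde u\,dB^2-(\kappa u^2+\beta e^{p\xi}u^{2-2p})dx\big\}.
\]
Then there is a plan $(a,\theta,v)$ driven by $B^1$, with $v\le\|u\|_\infty$, such that
\begin{equation}\label{avR}
R\ge e^{-c_k\delta^2}\,\E\Big[\varphi e^\xi\int_0^1Y^{1/k}dx\ \Big|\ B^1\Big].
\end{equation}
If $k=p$, then also
\begin{equation}\label{avT}
\int_0^1\theta\,dx\le\E\Big[\int_0^1u^2dx\ \Big|\ B^1\Big].
\end{equation}
\end{lem}

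\begin{proof}
In this proof a bar denotes optional projection on the augmented filtration of $B^1$. Future increments of $B^1$ are independent of $\mathcal F_x$, so $\overline H_x=\E[H_x\,|\,B^1]$ for adapted $H$. Put $\ell=Y/\overline Y$, so that $\overline\ell=1$. Define
\[
v=\overline{\ell u},\qquad J=\overline{\ell e^{p\xi}u^{2-2p}},\qquad
a=e^{-c_k\delta^2}\,\overline{e^\xi\ell^{1/k}},\qquad\theta=(a^p/J)^{1/(p-1)} .
\]
Then $v$ and $J$ are bounded above and away from zero, $v\le\|u\|_\infty$, and $a^p\theta^{1-p}=J$. The inequalities below hold almost everywhere, and we modify the processes on a null set where necessary.

We use Hoeffding's lemma \cite{H}: under any probability measure, $\E[e^{t\xi}]\le\exp(t\E[\xi]+t^2\delta^2/8)$.

\emph{The inventory constraint.} If $k=1$, then $a=1$. Let $k>1$. Since $\xi$ is independent of $B^1$, H\"older's inequality gives
\[
\overline{e^\xi\ell^{1/k}}\le\E[e^{k'\xi}]^{1/k'}\le e^{k'\delta^2/8}.
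\]
Thus $a\le1$.

\emph{The inequality $\theta\le v^2$.} Regard $\ell$ as a conditional probability density, and put $m=\overline{\ell\xi}$. Two applications of Jensen's inequality give
\[
J\ge\exp\big(pm+(2-2p)\,\overline{\ell\log u}\big)\ge e^{pm}v^{2-2p}.
\]
Jensen's inequality, followed by Hoeffding's lemma under the density $\ell$, gives
\[
\overline{e^\xi\ell^{1/k}}\le\big(\overline{\ell e^{k\xi}}\big)^{1/k}\le e^{m+k\delta^2/8}.
\]
So $a\le e^m$, and $\theta^{p-1}=a^p/J\le v^{2p-2}$. Hence $(a,\theta,v)$ is a plan.

\emph{The deadline.} If $k=p$, H\"older's inequality gives
\[
a\le\overline{(\ell e^{p\xi}u^{2-2p})^{1/p}(u^2)^{1-1/p}}\le J^{1/p}\big(\overline{u^2}\big)^{1-1/p}.
\]
That is, $\theta\le\overline{u^2}$, which implies (\ref{avT}).

\emph{The proceeds.} For square integrable $H$, conditioning on $B^1$ sends $\int H\,dB^1$ to $\int\overline H\,dB^1$ and $\int H\,dB^2$ to zero. This is seen by testing against stochastic integrals with respect to $B^1$. As $Y$ has moments of all orders, we obtain
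\[
d\overline Y=k\overline Y\big\{\sigma v\,dB^1-(\kappa\,\overline{\ell u^2}+\beta J)dx\big\}.
\]
Now $\kappa\ge0$ and $\overline{\ell u^2}\ge v^2$. Comparison with the linear equation (\ref{power}) yields $P^k\ge\overline Y$. Therefore $aP\ge e^{-c_k\delta^2}\,\overline{e^\xi Y^{1/k}}$, and integration gives (\ref{avR}).
\end{proof}

\subsection{Removing the Excess Noise}

\begin{lem}\label{L3}
\textup{(i)} $\overline V(\infty)=V(\varphi/\nu)$.

\textup{(ii)} If $\mu>(p-1)\sigma^2/2$, then $\overline V(T)=V(T)$ for all $T<\infty$.
\end{lem}

\begin{proof}
The inequalities $\ge$ follow from Lemma \ref{L1}. For the converse, take a standard plan $(1,\theta,v)$ with price $P$ and proceeds $R$. Given a process $u$ with $0<u\le v$, put $\tilde u=\sqrt{v^2-u^2}$. Adjoin an independent Brownian motion $B'$ and set
\[
dB^1=(u\,dB+\tilde u\,dB')/v,\qquad dB^2=(\tilde u\,dB-u\,dB')/v .
\]
Then $(B^1,B^2)$ is a Brownian motion, and $v\,dB=u\,dB^1+\tilde u\,dB^2$. In both parts we apply Lemma \ref{L2} with $\xi=0$.

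(i) Take $k=1$ and $u^2=\theta\wedge(\varphi/\nu)$. The function $r\mapsto\mu r+\beta r^{1-p}$ has its minimum at $r=\varphi/\nu$. Hence
\[
\mu u^2+\beta u^{2-2p}\le\mu\theta+\beta\theta^{1-p}\le\mu v^2+\beta\theta^{1-p},
\]
and so $Y\ge P$. Lemma \ref{L2} gives a plan $(a^\circ,\theta^\circ,v^\circ)$ with $(v^\circ)^2\le\varphi/\nu$ and proceeds at least $\E[R\,|\,B^1]$. Raising $\theta^\circ$ to $(v^\circ)^2$ does not lower the price, and gives an exact plan with horizon $\varphi/\nu$. By Jensen's inequality and Lemma \ref{L1}, $\E[U(w+sR)]\le V(\varphi/\nu)$.

(ii) Take $k=p$, so that $\kappa>0$, and take $u^2=\theta$. The idea is that averaging strictly improves any plan with excess noise, so nearly optimal plans have very little of it.

Put $Q_x=\int_0^x\tilde u^2$. By (\ref{power}), $Y^{1/p}=Pe^{\kappa Q}$. Let
\[
R^+=\varphi\int_0^1Pe^{\kappa Q}dx\ \ge R .
\]
Since $Y$ is a supermartingale, $\E[(R^+)^p]\le\varphi^p$. The plan given by Lemma \ref{L2} has horizon $T$ by (\ref{avT}). Jensen's inequality therefore gives
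\[
\E[U(w+sR)]\le\E[U(w+sR^+)]\le\overline V(T).
\]
Now let the standard plan run through a maximising sequence for $\overline V(T)$. The variables $R^+$ are tight and $U$ is strictly increasing, so $R^+-R\to0$ in probability.

Let $P^e$ and $R^e$ be the price and the proceeds of the exact plan $(1,\theta,u)$ driven by $B^1$. Then
\[
\log(P_x/P^e_x)=\sigma\int_0^x\tilde u\,dB^2-(\mu+\sigma^2/2)Q_x .
\]
For $\eps>0$ put $N_\eps=\sigma\sup\{|\int_0^x\tilde u\,dB^2|\,;\,Q_x\le\eps\}$. Doob's inequality gives $\E[N_\eps^2]\le4\sigma^2\eps$. Where $Q\le\eps$, we have $P-P^e\le P\log(P/P^e)\le N_\eps P$. Where $Q>\eps$, we have $P\le P(e^{\kappa Q}-1)/(e^{\kappa\eps}-1)$. Consequently
\[
R-R^e\le N_\eps R+\frac{R^+-R}{e^{\kappa\eps}-1}.
\]
Since $\eps$ is arbitrary, $(R-R^e)^+\to0$ in probability. The $L^p$ bound upgrades this to convergence in $L^1$. As $U$ is Lipschitz on $[w,\infty)$, we get
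\[
\overline V(T)\le\liminf\E[U(w+sR^e)]\le V(T).\qedhere
\]
\end{proof}

\section{Appendix B: Proofs}

\subsection{Proof of Theorem \ref{T1}}

The value is non-decreasing in $T$, because a strategy can be extended by zero. For $T\ge\varphi/\nu$, Lemmas \ref{L1} and \ref{L3}(i) give
\[
V(\varphi/\nu)\le V(T)\le\overline V(\infty)=V(\varphi/\nu).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{T2}}

Take $k=\min\{p,1+2\mu/\sigma^2\}$ and $c=c_k$. Then $k>1$ and $\kappa\ge0$, and $k=p$ under [A].

For $i=0,1$, take an exact standard plan $(1,u_i^2,u_i)$ with inventory $\varphi_i$ and horizon $T_i$. Denote its proceeds by $R_i$, and write their conditional expectation given its driving path as $r_i(B)$.

Form the disjoint union of the two filtered spaces, with weights $\omega_0$ and $\omega_1$. On the $i$-th part, let $B^1$ be the driving motion, and put $u=u_i$ and $\xi=\log(\varphi_i/\varphi)$. Then $B^1$ is a Brownian motion independent of the label $i$. Moreover $\E[\xi]=0$ and $\beta e^{p\xi}=\alpha\varphi_i^p$.

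Apply Lemma \ref{L2} with $\tilde u=0$. By (\ref{power}), $Y^{1/k}$ is the price of the $i$-th plan on the $i$-th part. We obtain a plan with inventory $\varphi$ such that $e^{c\delta^2}R\ge\sum_i\omega_ir_i(B^1)$. Hence
\[
w+se^{c\delta^2}R\ge\sum_i\rho_i\big(w_i+s_ir_i(B^1)\big).
\]
The concavity of $U$ and the conditional Jensen inequality give
\begin{equation}\label{mix}
\E[U(w+se^{c\delta^2}R)]\ge\sum_i\rho_i\,\E[U(w_i+s_iR_i)] .
\end{equation}
By Lemma \ref{L1}, the supremum of the right side is $\sum_i\rho_iV(y_i)$. It remains to bound the left side by $V(T,w,\varphi,se^{c\delta^2})$.

If [A] fails, then $\varphi\le\sum_i\omega_i\varphi_i\le\nu T$, and the bound follows from Lemma \ref{L3}(i). If [A] holds strictly, the new plan has horizon $\sum_i\omega_iT_i=T$ by (\ref{avT}), and the bound follows from Lemma \ref{L3}(ii).

If [A] holds with equality, apply (\ref{conc}) with $\mu+\eps$ in place of $\mu$. The constant is still $c_p$. The proceeds of every strategy with horizon $T$ change by a factor in $[e^{-\eps T},1]$, so we may let $\eps\to0$. \qed

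\subsection{Proof of Theorem \ref{T3}}

It suffices to work with $V$ in the interior of $\OO$. Indeed, if [A] fails then $F$ does not depend on $T$, and it equals $V$ for $T>\varphi/\nu$.

\emph{Step 1: semiconvexity.} Writing bounded strategies as plans with $\theta=v^2\equiv T$, we have $V(y)=\sup_a\E[U(\Theta(y;a))]$, where
\[
\Theta(y;a)=w+s\varphi\int_0^1a_x\exp\Big(\sigma\sqrt TB_x-(\mu+\tfrac12\sigma^2)Tx-\alpha\varphi^pT^{1-p}\int_0^xa^p\Big)dx .
\]
The supremum is over bounded $a\ge0$ with $\int_0^1a\le1$, a class that does not depend on $y$.

Let $y$ range over a compact subset of $\D$. For $j\le2$, the function $r^je^{-br}$ is bounded on $r\ge0$, uniformly for $b$ bounded away from zero. So $\Theta$ and its $y$-derivatives up to order two are bounded by $C\exp(C\max_x|B_x|)$, uniformly in $a$. Since $\Theta\ge w$, condition [B] shows that the functions $\E[U(\Theta(\cdot\,;a))]$ are locally bounded in $C^2$, uniformly in $a$. Thus $V$ is locally Lipschitz and locally semiconvex, in any smooth coordinates.

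\emph{Step 2: semiconcavity.} Use the coordinates $z=(w,s,sT,s\log\varphi)$. For $\rho_0=\rho_1=1/2$, the point $(T,w,\varphi,s)$ of Theorem \ref{T2} is the midpoint of $z_0$ and $z_1$. Locally $\delta\le C|z_0-z_1|$. So (\ref{conc}) and the Lipschitz bound give
\[
V(z_0)+V(z_1)-2V\Big(\frac{z_0+z_1}2\Big)\le C|z_0-z_1|^2
\]
on small balls in the interior of $\OO$. A function that is both semiconcave and semiconvex with linear modulus has a locally Lipschitz gradient \cite[Corollary 3.3.8]{CS}. Hence $V\in C^{1,1}_{\rm loc}$ in the interior of $\OO$.

\emph{Step 3: strict monotonicity in the price.} Fix any $y\in\D$. A constant speed shows that $\Delta:=V(y)-U(w)>0$. Write $W_T=w+sR$, where $R$ does not depend on $s$ and $R\le\varphi Z^*$. Every strategy within $\Delta/2$ of optimality satisfies $sU'(w)\E[R]\ge\Delta/2$. Since $Z^*$ is integrable, there are $K,m>0$ such that $\E[R1_{\{R\le K\}}]\ge m$ for all these strategies. For $0<\eps<1$ it follows that
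\[
V(T,w,\varphi,s+\eps)-V(T,w,\varphi,s)\ge\eps\,m\,U'(w+(s+1)K).
\]
As $U'>0$, the hypothesis of [K2] holds, and $V_s>0$ in the interior of $\OO$.

\emph{Step 4: the equation.} By [K2], $V$ is a viscosity solution of (\ref{HJB}). Being $C^{1,1}_{\rm loc}$, it is twice differentiable almost everywhere, and it satisfies the equation at those points. For the moment, define $\hat\zeta$ by (\ref{fb}) with the numerator replaced by its positive part. This is the unique maximiser in (\ref{HJB}), and we obtain
\begin{equation}\label{ae}
\tfrac12\sigma^2s^2V_{ss}=V_T+\mu sV_s-(p-1)\alpha\hat\zeta^p\,sV_s\qquad\text{a.e.}
\end{equation}
The right side is locally Lipschitz. The continuous function $V_s$ thus has a continuous weak derivative in $s$, which is then a classical derivative. So (\ref{ae}) holds everywhere, which gives (\ref{HJB}) and (\ref{speed}).

We have $V_T\ge0$ by monotonicity and $V_{ss}\le0$ by Theorem \ref{T2}. Hence $\hat\zeta\ge\nu>0$. The positive part is therefore redundant, and $\hat\zeta$ is locally Lipschitz. \qed

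\subsection{Proofs of Theorem \ref{T4} and Corollary 1}

Put $G(y,\zeta)=F_T(y)-\mathcal L^\zeta F(y)$. By Theorem \ref{T3}, $G\ge0$, with equality only at $\zeta=\hat\zeta(y)$.

Take any strategy and let $y_t=(T-t,W_t,\varphi_t,S_t)$. For large $n$ define
\[
\tau_n=\inf\big\{t\,;\,\min\{T-t,\varphi_t,S_t\}\le1/n\ \text{ or }\ S_t\ge n\big\},\qquad\tau=\lim_n\tau_n .
\]
The process $A$ is left-continuous. So on $[0,\tau_n]$ the path $y_t$ is continuous and stays in a compact subset of $\D$. It\^o's formula gives
\begin{equation}\label{ito}
F(y)=\E[F(y_{\tau_n})]+\E\Big[\int_0^{\tau_n}G(y_t,\zeta_t)dt\Big].
\end{equation}
Since $S\le sZ^*$, either $\tau=T$, or $\varphi_\tau=0$, or $S$ vanishes after $\tau$. Thus $W_T=W_\tau$. As $F\ge U$, letting $n\to\infty$ yields
\begin{equation}\label{gap}
F(y)\ge\E[U(W_T)]+\E\Big[\int_0^\tau G(y_t,\zeta_t)dt\Big].
\end{equation}

\emph{Existence.} The feedback system has locally Lipschitz coefficients on $\D$. It has a unique strong solution $\hat y$ until it leaves every compact subset of $\D$. The bounds $S\le sZ^*$ and $w\le W\le w+s\varphi Z^*$ show that this exit time is $\hat\tau$. The resulting strategy is admissible. Since $\hat\zeta\ge\nu$, we have $\hat\tau\le\varphi/\nu$, and $\hat y$ stays in $\OO$ before $\hat\tau$.

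For this strategy the integral in (\ref{ito}) vanishes. Almost surely, for all large $n$, one of $T-\tau_n$, $\varphi_{\tau_n}$ and $S_{\tau_n}$ equals $1/n$. Hence (\ref{bdry}) gives $F(\hat y_{\tau_n})\to U(\hat W_T)$. These variables are dominated by a multiple of $1+Z^*$. Therefore $\E[U(\hat W_T)]=F(y)=V(y)$.

\emph{Uniqueness.} If $\zeta$ is optimal, (\ref{gap}) forces $\zeta_t=\hat\zeta(y_t)$ almost everywhere on $[0,\tau)$. Pathwise uniqueness gives $\tau\le\hat\tau$ and $y_t=\hat y_t$ for $t<\tau$. Then $W_T=\hat W_\tau\le\hat W_T$, with strict inequality on $\{\tau<\hat\tau\}$. Since $U$ is strictly increasing, $\tau=\hat\tau$ almost surely. This proves Theorem \ref{T4}.

\emph{Corollary 1.} Let $F$ belong to the parameter $\mu+\gamma$, and form $G$ with $\mu$ and $\tilde g$. For $\zeta\ge\zeta_0$, this is the function $G$ of the power-law problem with parameter $\mu+\gamma$. It is nonnegative there and vanishes only at $\hat\zeta\ge\nu>\zeta_0$. On $[0,\zeta_0]$ it is concave in $\zeta$, and
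\[
G(y,0)=F_T-\tfrac12\sigma^2s^2F_{ss}+\mu sF_s>0,\qquad G(y,\zeta_0)>0 .
\]
So again $G\ge0$, with equality only at $\hat\zeta$. The two models have the same dynamics under this feedback. The argument above therefore applies unchanged, and it identifies $F$ as the value on $\OO$. \qed

\begin{thebibliography}{99}
\bibitem{AC} R. Almgren and N. Chriss, Optimal execution of portfolio transactions, \emph{J. Risk} 3 (2001), 5--39.
\bibitem{BL} D. Bertsimas and A. W. Lo, Optimal control of execution costs, \emph{J. Financial Markets} 1 (1998), 1--50.
\bibitem{CS} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.
\bibitem{EN} I. Ekren and S. Nadtochiy, Utility-based pricing and hedging of contingent claims in Almgren--Chriss model with temporary price impact, arXiv:1910.01778.
\bibitem{GHS} P. Graewe, U. Horst and E. S\'er\'e, Smooth solutions to portfolio liquidation problems under price-sensitive market impact, arXiv:1309.0474.
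\bibitem{GZ} X. Guo and M. Zervos, Optimal execution with multiplicative price impact, \emph{SIAM J. Financial Math.} 6 (2015), 281--306.
\bibitem{G} I. Gy\"ongy, Mimicking the one-dimensional marginal distributions of processes having an It\^o differential, \emph{Probab. Theory Related Fields} 71 (1986), 501--516.
\bibitem{H} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{K} T. Kato, An optimal execution problem with market impact, \emph{Finance Stoch.} 18 (2014), 695--732; arXiv:0907.3282.
\bibitem{K2} T. Kato, An optimal execution problem with S-shaped market impact functions, arXiv:1706.09224.
\bibitem{L} M. Lazgham, Regularity properties in a state-constrained expected utility maximization problem, arXiv:1510.03079.
\bibitem{NR} L. Nagy and M. R\'asonyi, On the utility problem in a market where price impact is transient, arXiv:2511.12093.
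\bibitem{SS} A. Schied and T. Sch\"oneborn, Risk aversion and the dynamics of optimal liquidation strategies in illiquid markets, \emph{Finance Stoch.} 13 (2009), 181--204.
\bibitem{SST} A. Schied, T. Sch\"oneborn and M. Tehranchi, Optimal basket liquidation for CARA investors is deterministic, \emph{Appl. Math. Finance} 17 (2010), 471--489.
\end{thebibliography}

\end{document}
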